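\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{Rao}{Rao theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Al}{A_{\mathrm{loc}}}

\begin{document}

\noindent{\Large\bf On the Rao and Li--Zheng theorems for locally compact Abelian groups}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
The theorems of I.~Kotlarski, C.R.~Rao, and S.~Li and X.~Zheng recover the distributions of independent random variables from the joint distribution of linear forms. We study this question for $L=\alpha_1\xi_1+\dots+\alpha_n\xi_n$, where the $\xi_j$ are independent, take values in second countable locally compact Abelian groups and have nonvanishing characteristic functions, and the $\alpha_j$ are arbitrary continuous homomorphisms. We give necessary and sufficient conditions on the $\alpha_j$ for the distribution of $L$ to determine the characteristic functions of the $\xi_j$ up to multiplicative polynomials, and for it to determine their distributions up to shift. In particular, we solve G.~Feldman's problem on the Li--Zheng forms, for arbitrary endomorphisms, when nothing further is assumed about the $\xi_j$. When the two common summands are identically distributed, we obtain a necessary and sufficient condition provided that the coefficients are topological automorphisms.

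\section{Introduction}

Throughout, random variables are assumed to have nonvanishing characteristic functions. Kotlarski \cite{K} observed that three independent real random variables are determined in distribution, up to shift, by the pair $(\xi_1-\xi_3,\xi_2-\xi_3)$. Rao \cite{R} placed this fact in a general setting.

\begin{Rao}
Let $\xi_1,\dots,\xi_n$ be independent real random variables, and let the vectors $(a_j,b_j)\in\R^2$ be pairwise linearly independent. Then the joint distribution of $\sum a_j\xi_j$ and $\sum b_j\xi_j$ determines the characteristic function of each $\xi_j$ up to a factor $e^{P_j}$, where $P_j$ is a polynomial and $\deg P_j\le n-2$.
\end{Rao}

For more than two real forms see \cite{KLR,SR}. Prakasa Rao \cite{PR} carried Kotlarski's lemma over to locally compact Abelian groups. Feldman \cite{F1} proved analogues of the Rao theorem for three variables on such a group and for four variables on a solenoid, the first form having coefficients $0$ and $1$. For any number of summands, the solutions of the underlying functional equation are known to be polynomials under sufficient conditions that allow the unknown functions to be eliminated one at a time; see \cite[Lemma 2]{F1} and \cite[Lemma 3]{F2}.

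Li and Zheng \cite{LZ} considered real random variables and the forms
\begin{equation}\label{LZ}
L_1=\xi_1+a_2\xi_2+a_3\xi_3,\qquad L_2=b_2\xi_2+b_3\xi_3+\xi_4 ,
\end{equation}
with $\xi_2$ and $\xi_3$ identically distributed. Feldman \cite{F3} removed their moment assumption and treated the fields $\Q_p$, $\Z(p)$ with $p\ne2$, and $\Q$. He then posed two problems for a second countable locally compact Abelian group $X$ and continuous endomorphisms $a_j,b_j$ of $X$. Under what conditions does $(L_1,L_2)$ determine the four distributions up to shift? What ambiguity remains otherwise?

The article has four parts. In Section 2 we describe all ratios of nonvanishing characteristic functions. This turns solutions of functional equations into probability distributions.

Section 3 contains the main results, which concern any number of variables and arbitrary continuous homomorphisms. Theorem \ref{thA} gives a necessary and sufficient condition for the conclusion of the Rao theorem. On general groups this is not a condition on pairs of coefficients. The obstruction is a family of subgroups among which the relations are dense, and such a family may have any number of members. If there is no such family and the coefficients are injective, Rao's bound $n-2$ holds. Otherwise the ambiguity is not polynomial at all. Theorem \ref{thB} gives the criterion for determination up to shift; the only additional obstructions have degree two or three. For example, $m$ forms over $\Q_p$ can determine $\binom{m+2}{3}$ distributions and no more, while the corresponding number over $\R$ is $\binom{m+1}{2}$.

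In Section 4 we apply these results to Feldman's problems, without further assumptions on the $\xi_j$. In Section 5 we assume that $\xi_2,\xi_3$ are identically distributed and that the coefficients are topological automorphisms, and we find exactly when the Li--Zheng theorem holds. The answer involves the dynamics of $a_2^{-1}a_3$.

\section{Ratios of characteristic functions}

All groups are second countable, locally compact and Abelian, and all homomorphisms are continuous. We write $Y$ for the character group of $X$, $(x,y)$ for the pairing, $G^\perp$ for an annihilator and $\tilde\alpha$ for an adjoint homomorphism. Duality and structure theory \cite{HR} are used freely.

Let $A(Y)$ be the Banach algebra of Fourier transforms of functions in $L^1(X)$. Let $\Al(Y)$ consist of the functions $f$ such that $\theta f\in A(Y)$ for all compactly supported $\theta\in A(Y)$. It is a Fr\'echet space with the seminorms $\|\theta f\|$. We recall some standard facts \cite{Ru}. Membership in $\Al$ is a local property, and Fourier--Stieltjes transforms have it. It is preserved by products, by exponentiation, by inversion of functions without zeros, and by composition with homomorphisms. If a compact set lies in an open set $U$, some real function in $A(Y)$ equals $1$ on it and has compact support in $U$.

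A function $f$ is \emph{Hermitian} if $f(-y)=\overline{f(y)}$. We call $f$ \emph{admissible} if it is Hermitian, has no zeros, belongs to $\Al(Y)$, and $f(0)=1$.

\begin{proposition}\label{ratio}
A function $f$ on $Y$ equals $\hat\nu/\hat\mu$ for some distributions $\mu,\nu$ on $X$ with nonvanishing characteristic functions if and only if $f$ is admissible.
\end{proposition}

The statement proved in item 2 below is due to Ruzsa and Sz\'ekely \cite{RS}. We include a proof of it.

\begin{proof}
Necessity follows from the facts just listed. Let $f$ be admissible.

1. Choose probability densities $p_k$ on $X$ whose transforms are nonnegative, have compact supports and have no common zero. For $\hat p_k$ one may take the normalized convolution squares of the indicators of symmetric compact neighbourhoods of zero whose interiors cover $Y$. Choose $\varepsilon_k>0$ with $\sum\varepsilon_k=1$ and $\sum\varepsilon_k\|f\hat p_k\|<\infty$, and put $p=\sum\varepsilon_kp_k$. Then $\hat p>0$ and $f\hat p=\hat\lambda$, where $\lambda\in L^1(X)$ is real and $\int\lambda=1$. It suffices to find a nonnegative $\rho\in L^1(X)$ with $\lambda*\rho\ge0$ and $\hat\rho>0$. Indeed, after normalization $p*\rho$ and $\lambda*\rho$ are then the densities of $\mu$ and $\nu$.

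2. We find a nonzero $\rho_0\ge0$ in $L^1(X)$ such that $\lambda*\rho_0\ge0$. Write $\lambda=\lambda_1+\lambda_2$, where $\lambda_1$ is supported in a compact neighbourhood $C$ of zero and $\|\lambda_2\|_1<1/4$. The open subgroup generated by $C$ is a product of $\R^r\times\Z^s$ and a compact group. Put $u=e^{-\varepsilon|t|}$ on this subgroup, $t$ being the component in $\R^r\times\Z^s$, and $u=0$ elsewhere. As $\varepsilon\to0$, the ratios $u(x-c)/u(x)$ tend to $1$ uniformly for $c\in C$ and $x$ in the subgroup. Hence $\lambda_1*u\ge u/2$ for small $\varepsilon$. For
$$\rho_0=u*\sum_{k\ge0}(2|\lambda_2|)^{*k}$$
we get $\lambda*\rho_0\ge\rho_0/2-|\lambda_2|*\rho_0=u/2$.

3. Let $q>0$ be bounded, continuous and integrable. Put $\sigma=\rho_0*q*|\lambda|$, $\check\sigma(x)=\sigma(-x)$ and $\rho_1=\sigma*\check\sigma$. Then $\hat\rho_1\ge0$ and $\lambda*\rho_1=|\lambda|*v$, where $v=(\lambda*\rho_0)*q*\check\sigma$ is continuous, integrable and strictly positive. Take continuous probability densities $\kappa_k$ with $\hat\kappa_k\ge0$ whose compact supports shrink to zero. Choose $\delta_k>0$ so that $\kappa=\sum\delta_k\kappa_k\le v$. Then $\hat\kappa>0$ and $\lambda*\kappa\ge-|\lambda|*v$. So $\rho=\rho_1+\kappa$ is as required.
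\end{proof}

For $f:Y\to\mathbb{C}\setminus\{0\}$ put
$$D_hf(y)=\frac{f(y+h)}{f(y)},\qquad \partial f(u,v)=\frac{f(u+v)}{f(u)f(v)}.$$
A continuous $f$ is a \emph{multiplicative polynomial of degree at most $d$} if $D_{h_0}\cdots D_{h_d}f=1$ for all $h_0,\dots,h_d$. We then write $\deg f\le d$. On $\R$ these are the functions $e^P$ with $\deg P\le d$. An admissible function of degree at most $1$ is a character.

A \emph{$k$-form} is a continuous symmetric map $Y^k\to\mathbb{C}\setminus\{0\}$ which is a homomorphism in each variable. If $\deg f\le k$, then the constants $D_{h_1}\cdots D_{h_k}f$ define a $k$-form, the \emph{leading $k$-form} of $f$.

\begin{lemma}\label{poly}
Every multiplicative polynomial belongs to $\Al(Y)$.
\end{lemma}

\begin{proof}
Let $\deg f\le d$. After translation and normalization it suffices to work near zero, with $f(0)=1$. On a neighbourhood $U$ of zero we have $f=e^\varphi$, where $\varphi$ is continuous and $|\varphi|<2^{-d}\pi$. An additive difference of $\varphi$ of order $d+1$ that involves only points of $U$ lies in $2\pi i\Z$, and therefore vanishes. Choose a neighbourhood $U'$ with $U'+U'\subset U$ and a compact subgroup $N\subset U'$ such that $Y/N$ is a Lie group. For $y\in U'$ and $h\in N$, the sequence $\varphi(y+kh)$ is a bounded polynomial in $k$, so it is constant. Thus $\varphi$ descends to a neighbourhood of zero in $Y/N$. In the standard local coordinates it is continuous and its differences of order $d+1$ vanish, so it is an ordinary polynomial near zero. Smooth functions on $Y/N$ belong locally to $A(Y/N)$.
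\end{proof}

The next lemma is the standard splitting of Abelian extensions by the circle group $\T$.

\begin{lemma}\label{cocycle}
Let $c:Y^2\to\T$ be continuous and symmetric, with $c(y,-y)=1$ and $c(u,v)c(u+v,w)=c(u,v+w)c(v,w)$. Then $c=\partial f$ for a continuous Hermitian $f:Y\to\T$ with $f(0)=1$.
\end{lemma}

\begin{proof}
The operation $(s,u)(t,v)=(st/c(u,v),u+v)$ makes $\T\times Y$ a locally compact Abelian group. Extend the identity character of its subgroup $\T$ to a character $\chi$ and put $f(y)=\chi(1,y)$. Then $f(0)=1$ and $\partial f=c$. In particular $f(y)f(-y)=1$.
\end{proof}

\section{Random variables with values in arbitrary locally compact Abelian groups}

Let $n\ge2$ and let $\alpha_j:X_j\to Z$, $j=1,\dots,n$, be homomorphisms. Let $\xi_j$ be independent random variables with values in $X_j$, and put $L=\sum\alpha_j\xi_j$. A system of $m$ linear forms on a group $X$ is the case $X_j=X$, $Z=X^m$. Put
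$$K=\Big\{x\in\prod X_j:\sum\alpha_jx_j=0\Big\},\qquad W=K^\perp\subset\prod Y_j .$$
The group $W$ is the closure of the set of vectors $(\tilde\alpha_1z,\dots,\tilde\alpha_nz)$, where $z$ runs over the characters of $Z$. Hence two collections of distributions $(\mu_j)$ and $(\nu_j)$ with nonvanishing characteristic functions give the same distribution of $L$ if and only if the functions $f_j=\hat\nu_j/\hat\mu_j$ satisfy
\begin{equation}\label{E}
\prod_{j=1}^nf_j(w_j)=1,\qquad w\in W.
\end{equation}
We say that $L$ \emph{determines the distributions up to shift} if, for any two such collections, each $\nu_j$ is a shift of $\mu_j$. By Proposition \ref{ratio}, the tuples $(f_j)$ that occur are exactly the admissible solutions of \eqref{E}. So $L$ determines the distributions up to shift if and only if every admissible solution consists of characters.

\begin{definition}
Let $S\subset\{1,\dots,n\}$, $|S|\ge2$. Nonzero closed subgroups $G_j\subset X_j$, $j\in S$, form a \emph{linked family} if, for every $i\in S$, the group
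$$K_G=\Big\{x\in\prod_{j\in S}G_j:\sum_{j\in S}\alpha_jx_j=0\Big\}$$
has dense projection to $\prod_{j\in S\setminus\{i\}}G_j$. The system $(\alpha_j)$ is \emph{separated} if all $\alpha_j$ are injective and there is no linked family.
\end{definition}

\begin{theorem}\label{thA}
The following conditions are equivalent.
\begin{enumerate}
\item[\rm(I)] The system $(\alpha_j)$ is separated.
\item[\rm(II)] Whenever two collections $(\mu_j)$, $(\nu_j)$ with nonvanishing characteristic functions give the same distribution of $L$, all $\hat\nu_j/\hat\mu_j$ are multiplicative polynomials of degree at most $n-2$.
\item[\rm(III)] For any two such collections, all $\hat\nu_j/\hat\mu_j$ are multiplicative polynomials.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (I)$\Rightarrow$(II) in items 1--3 and (III)$\Rightarrow$(I) in items 4--6. Clearly (II) implies (III).

1. Assume (I). Since $\alpha_j$ is injective, the projection of $W$ to $Y_j$ is dense. Given $S$ and closed subgroups $H_j\subset Y_j$, $j\in S$, put $H=\prod_{j\in S}H_j$. Let $W_H$ be the closure in $\prod_{j\in S}Y_j$ of the sum of $H$ and the projection of $W$. If $G_j=H_j^\perp$, then $W_H=K_G^\perp$. The projection of $K_G$ that omits the index $i$ is dense if and only if every $h\in W_H$ with $h_i\in H_i$ lies in $H$. Therefore the following holds.

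\smallskip
$(*)$ \emph{If $|S|\ge2$ and $H_j\ne Y_j$ for all $j\in S$, then there are $h\in W_H$ and $i,l\in S$ such that $h_i\in H_i$ and $h_l\notin H_l$.}
\smallskip

2. \emph{Let $k\ge\max(1,|S|-1)$, and let $B_j$, $j\in S$, be $k$-forms on $Y_j$ such that}
\begin{equation}\label{rel}
\prod_{j\in S}B_j(w^1_j,\dots,w^k_j)=1,\qquad w^1,\dots,w^k\in W.
\end{equation}
\emph{Then all $B_j=1$.}

We use induction on $|S|$. The case $|S|=1$ follows by density. Let $|S|\ge2$. If some $B_j=1$, the induction hypothesis applies. Otherwise the closed subgroups $H_j=\{y:B_j(y,\cdot,\dots,\cdot)=1\}$ are proper, and \eqref{rel} remains true for $w^1\in W_H$. Substitute for $w^1$ the element $h$ from $(*)$. If $k=1$, then $S=\{i,l\}$ and we get $B_l(h_l)=1$. If $k\ge2$, we get a relation among the $(k-1)$-forms $B_j(h_j,\cdot,\dots,\cdot)$, $j\ne i$, and they are trivial by the induction hypothesis. In both cases $h_l\in H_l$, a contradiction.

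3. \emph{Let $d\ge\max(0,|S|-2)$, and let $f_j$, $j\in S$, be continuous functions without zeros. If $F(w)=\prod_{j\in S}f_j(w_j)$ has degree at most $d$ on $W$, then $\deg f_j\le d$ for all $j\in S$.}

Again we use induction on $|S|$, the case $|S|=1$ following by density. For $|S|\ge2$ put
$$H_j=\{y\in Y_j:\deg D_yf_j\le d\}.$$
These are closed subgroups, because $D_{y+y'}f=D_yf\cdot(D_{y'}f)(\cdot+y)$. Consider the function
\begin{equation}\label{Fh}
w\mapsto\prod_{j\in S}D_{h_j}f_j(w_j),\qquad w\in W.
\end{equation}
It has degree at most $d$ when $h$ lies in the projection of $W$. By the identity just stated, this remains true after an element of $H$ is added to $h$. By continuity it is true for every $h\in W_H$.

Suppose that $h\in W_H$ and $h_i\in H_i$ for some $i$. The $i$th factor in \eqref{Fh} has degree at most $d$, hence so does the product of the other factors. By the induction hypothesis $h\in H$. In view of $(*)$, we must have $H_i=Y_i$ for some $i$. The same argument now shows that $W_H=H$, and by density $H_j=Y_j$ for all $j\in S$. Thus $\deg f_j\le d+1$. The leading $(d+1)$-forms of the $f_j$ satisfy \eqref{rel}, since $\deg F\le d$. They are trivial by item 2, so $\deg f_j\le d$.

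Taking $S=\{1,\dots,n\}$, $F=1$ and $d=n-2$, we obtain (II).

4. For the converse we need an extension property of a familiar kind. \emph{Let $\pi:V\to\Gamma$ be an injective homomorphism, let $E\subset V$ be compact, and let $e\in\Al(V)$. Then $e=\psi\circ\pi$ on $E$ for some $\psi\in\Al(\Gamma)$.}

We may assume that $e=\hat p\in A(V)$. Take $\theta\in A(V)$ equal to $1$ on $E$. The map $x\mapsto(x,\cdot)\theta$ from the character group of $V$ to $A(V)$ is bounded and norm continuous, and $\theta e=\int p(x)(x,\cdot)\theta\,dx$. The image of $\tilde\pi$ is dense. So there is a trigonometric polynomial $\psi_0$ on $\Gamma$, the absolute values of whose coefficients sum to at most $\|e\|$, such that $e_1=\theta\,(e-\psi_0\circ\pi)$ has norm at most $\|e\|/2$. On $E$ we have $e=\psi_0\circ\pi+e_1$. Repeating this with $e_1$, and so on, we obtain $\psi$ as an absolutely convergent series of characters.

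5. Let $(G_j)_{j\in S}$ be a linked family. Let $\Gamma_j$ be the character group of $G_j$, and let $V$ be the annihilator of $K_G$ in $\prod_{j\in S}\Gamma_j$. By the definition of a linked family, every projection $V\to\Gamma_j$ is injective. Fix $i\in S$, a function $g\in\Al(\Gamma_i)$ and a compact set $C\subset\Gamma_i$. We construct $\varphi_j\in\Al(\Gamma_j)$ such that $\varphi_i=g$ on $C$ and
\begin{equation}\label{add}
\sum_{j\in S}\varphi_j(v_j)=0,\qquad v\in V.
\end{equation}

Exhaust each $\Gamma_j$ by compact sets $C_j^k$, $k\ge0$, with $C_j^k\subset\operatorname{int}C_j^{k+1}$ and $C\subset C_i^0$. The sets $E^k=V\cap\prod C_j^k$ are compact. We define $\varphi_j^k\in\Al(\Gamma_j)$ so that
$$e^k(v)=\sum_{j\in S}\varphi_j^k(v_j)$$
vanishes on $E^{k+1}$. To begin, put $\varphi_i^0=g$. For one index $l\ne i$ use item 4 to get $\varphi_l^0(v_l)=-g(v_i)$ on $E^1$, and let the remaining functions be zero.

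Suppose that the $\varphi_j^k$ are defined. Take $\theta_j\in A(\Gamma_j)$ equal to $1$ on $C_j^k$ and to $0$ outside $C_j^{k+1}$. Then $e^k(v)\prod\theta_j(v_j)=0$ on $V$. Consequently
$$e^k(v)=\sum_{j\in S}(1-\theta_j(v_j))\,e_j(v),\qquad\text{where}\quad e_j(v)=e^k(v)\prod_{m\in S,\ m<j}\theta_m(v_m).$$
By item 4 there are $\psi_j\in\Al(\Gamma_j)$ with $\psi_j(v_j)=e_j(v)$ on $E^{k+2}$. Put
$$\varphi_j^{k+1}=\varphi_j^k-(1-\theta_j)\psi_j .$$
Then $e^{k+1}=0$ on $E^{k+2}$, and $\varphi_j^{k+1}=\varphi_j^k$ on $C_j^k$. The sequences $\varphi_j^k$ stabilize on compact sets, and their limits are the required functions.

6. Let $\mathcal F$ be the real Fr\'echet space of solutions of \eqref{add} consisting of real even functions in $\Al$ that vanish at zero. Fix $i\in S$ and $d\ge0$. Take a nonzero $x\in G_i$ and put $g=1-\operatorname{Re}(x,\cdot)$. This function is bounded and nonconstant, so one of its additive differences of order $d+1$ is nonzero at some point. Apply item 5 with a finite symmetric set $C$ containing zero and the points involved. Take real even parts and subtract the values at zero. The result shows that the condition $\deg e^{\varphi_i}\le d$ defines a proper subspace of $\mathcal F$, and this subspace is closed. By the Baire theorem there is $(\varphi_j)\in\mathcal F$ for which no $e^{\varphi_j}$, $j\in S$, is a multiplicative polynomial.

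Restriction of characters maps $Y_j$ onto $\Gamma_j$ and $W$ into $V$. Let $f_j$ be the lift of $e^{\varphi_j}$ to $Y_j$ for $j\in S$, and let $f_j=1$ otherwise. This is an admissible solution of \eqref{E}, so (III) fails by Proposition \ref{ratio}.

Finally, if $\alpha_ix=0$ for some $x\ne0$, take $f_i=\exp\{1-\operatorname{Re}(x,\cdot)\}$ and $f_j=1$ for $j\ne i$. Again (III) fails.
\end{proof}

In many cases separation can be checked on pairs.

\begin{proposition}\label{pairs}
If $(\alpha_j)$ is separated, then
\begin{equation}\label{pair}
\operatorname{Ker}\alpha_j=\{0\},\qquad \alpha_i(X_i)\cap\alpha_j(X_j)=\{0\}\quad\text{for all } i\ne j.
\end{equation}
The converse holds if at most two of the images $\alpha_j(X_j)$ are not closed, and also if all $X_j$ are discrete.
\end{proposition}

\begin{proof}
Let the $\alpha_j$ be injective. If two images intersect nontrivially, the closures of the two projections of $\{(x_i,x_j):\alpha_ix_i+\alpha_jx_j=0\}$ form a linked family. Conversely, assume \eqref{pair} and let $(G_j)_{j\in S}$ be linked. Since $K_G\neq\{0\}$, we have $|S|\ge3$. If $\alpha_i(X_i)$ is closed, then so is $\alpha_i(G_i)$, by the open mapping theorem, and the projection of $K_G$ omitting $i$ is closed. Under either hypothesis, therefore, this projection is surjective for some $i\in S$. Then $\alpha_l(G_l)\subset\alpha_i(G_i)$ for all $l\in S$, contrary to \eqref{pair}.
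\end{proof}

\begin{remark}
In general \eqref{pair} is not sufficient, even for three real random variables. Embed the ring of integers of a totally real cubic field as a lattice $K\subset\R^3$. Let $\alpha_j:\R\to Z=\R^3/K$ be induced by the coordinate axes. No nonzero vector of $K$ or of $K^\perp$ has a zero coordinate. Hence \eqref{pair} holds, but the three copies of $\R$ are linked.

For another example, take distinct primes $p_1,\dots,p_r$ and let $Z$ be the solenoid
$$(\R\times\Q_{p_1}\times\dots\times\Q_{p_r})\big/\Z[1/(p_1\cdots p_r)],$$
where the subgroup is embedded diagonally. By the strong approximation theorem the $r+1$ factors are linked, although there is no nonzero relation among any $r$ of them. So separation cannot be tested on subsystems of bounded size.
\end{remark}

\begin{theorem}\label{thB}
In the class of distributions with nonvanishing characteristic functions, $L$ determines the distributions of $\xi_1,\dots,\xi_n$ up to shift if and only if the following conditions hold.
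\begin{enumerate}
\item[\rm(I)] The system $(\alpha_j)$ is separated.
\item[\rm(II)] Every solution of \eqref{E} in Hermitian multiplicative polynomials of degree at most $3$ with $f_j(0)=1$ consists of characters.
\end{enumerate}
If no $X_j$ contains an element of order $2$, then {\rm(II)} is equivalent to the following pair of conditions.
\begin{enumerate}
\item[\rm(IIa)] If continuous symmetric biadditive maps $\varphi_j:Y_j^2\to\R$ satisfy $\sum\varphi_j(w_j,w_j')=0$ on $W^2$, then all $\varphi_j=0$.
\item[\rm(IIb)] If $3$-forms $B_j:Y_j^3\to\T$ satisfy $\prod B_j(w_j,w_j',w_j'')=1$ on $W^3$, then all $B_j=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Condition (I) is necessary by Theorem \ref{thA}, and (II) is necessary by Lemma \ref{poly} and Proposition \ref{ratio}.

We shall use the following observation. Let $c_j$ be as in Lemma \ref{cocycle}, with $\prod c_j(w_j,w_j')=1$ on $W^2$, and write $c_j=\partial f_j$. Then $\prod f_j(w_j)$ is a character of $W$. Extend it to $\prod Y_j$ and divide each $f_j$ by the corresponding component. We obtain a continuous Hermitian solution of \eqref{E} with $f_j(0)=1$ and $\partial f_j=c_j$.

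2. Assume (I) and (II). All admissible solutions consist of multiplicative polynomials. Suppose that some solution does not consist of characters, and choose one for which $k=\max\deg f_j$ is least. By (II), $k\ge4$. Let $B_j$ be the leading $k$-forms. For $h\in W$ the functions
$$g_j(y)=\frac{f_j(y+h_j)f_j(y-h_j)}{f_j(y)^2\,|f_j(h_j)|^2}$$
form an admissible solution of degree at most $k-2$, with leading $(k-2)$-forms $B_j(h_j,h_j,\cdot,\dots,\cdot)$. By minimality the $g_j$ are characters. As $k-2\ge2$, these forms are trivial. By density, $B_j(y,y,\cdot,\dots,\cdot)=1$ for all $y\in Y_j$.

Choose $w^3,\dots,w^k\in W$ so that the $2$-forms $c_j=B_j(\cdot,\cdot,w_j^3,\dots,w_j^k)$ are not all trivial. They satisfy $c_j(y,y)=1$, so they take the values $\pm1$. By item 1 they give a solution of degree exactly $2$, contrary to (II).

3. Suppose that no $X_j$ has an element of order $2$. Then $2Y_j$ is dense in $Y_j$, so every form with values $\pm1$ is trivial. If (IIa) fails, the functions $\exp\varphi_j(y,y)$ violate (II). If (IIb) fails, apply item 1 to $c_j(u,v)=B_j(u,v,u+v)$, which satisfies the hypotheses of Lemma \ref{cocycle}. The resulting solution has degree at most $3$ and leading $3$-forms $B_j^2$. These are not all trivial, so (II) fails.

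Conversely, assume (IIa) and (IIb), and let $(f_j)$ be as in (II). The function $\ln|f_j|$ is an even real polynomial of degree at most $3$ vanishing at zero, so it has the form $\varphi_j(y,y)$. By (IIa), $|f_j|=1$. By (IIb), $\deg f_j\le2$. Now $\partial f_j$ is a $2$-form with $\partial f_j(y,y)=\partial f_j(y,-y)^{-1}=1$. It takes the values $\pm1$, and so it is trivial.
\end{proof}

Over $\R$, with coefficient columns $v_j\in\R^m$, the classical criterion is the linear independence of the tensors $v_j\otimes v_j$; compare \cite{R,SR}. Other groups behave differently.

\begin{corollary}
{\rm1.} Let $F=\Q_p$, or let $F=\Z(p)$ with $p\ne2$. Let $X_j=F$ and $L=\sum\xi_jv_j$, where $v_j\in F^m$. Then $L$ determines the distributions up to shift if and only if the tensors $v_j\otimes v_j\otimes v_j$ are linearly independent. For $F=\Q_p$ the largest possible $n$ is $\binom{m+2}{3}$.

{\rm2.} If all $X_j$ are discrete and torsion-free, then $L$ determines the distributions up to shift if and only if \eqref{pair} holds.
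\end{corollary}

\begin{proof}
In both cases all elements of $Y_j$ are compact, so (IIa) holds. In the first case, fix a nontrivial character $\chi$ of $F$. Since the prime field is dense in $F$, every $3$-form is $\chi(ty_1y_2y_3)$ for a unique $t\in F$. The relation in (IIb) becomes $\sum t_jv_j^{\otimes3}=0$. Linear independence of the cubes implies \eqref{pair}, and hence separation. Over $\Q_p$ the cubes span the space of symmetric tensors, whose dimension is $\binom{m+2}{3}$.

In the second case a $3$-form defines a continuous map of the connected space $Y_j^2$ into the discrete group $X_j$, so it is trivial. It remains to apply Proposition \ref{pairs}.
\end{proof}

Thus two forms over $\Q_p$ never determine five distributions, and the number four in \cite[Theorem 3.2]{F3} is the best possible.

\section{Four random variables and arbitrary endomorphisms}

We return to the forms \eqref{LZ} on a group $X$. Equation \eqref{E} becomes
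$$f_1(u)f_2(\tilde a_2u+\tilde b_2v)f_3(\tilde a_3u+\tilde b_3v)f_4(v)=1,\qquad u,v\in Y.$$
For admissible functions it is equivalent to the system
\begin{gather}
f_1(u)^{-1}=f_2(\tilde a_2u)f_3(\tilde a_3u),\qquad f_4(v)^{-1}=f_2(\tilde b_2v)f_3(\tilde b_3v),\label{f14}\\
\partial f_2(\tilde a_2u,\tilde b_2v)\,\partial f_3(\tilde a_3u,\tilde b_3v)=1.\label{f23}
\end{gather}
Denote by $\mathcal B(Y)$ the group of real-valued $2$-forms $B$ such that $B(y,y)>0$ for all $y$.

\begin{theorem}\label{thC}
Let $\xi_1,\dots,\xi_4$ be independent random variables with values in $X$ and nonvanishing characteristic functions, and let $a_j,b_j$ be continuous endomorphisms of $X$. The vector $(L_1,L_2)$ determines their distributions up to shift if and only if the following conditions hold.
\begin{enumerate}
\item[\rm(I)] The endomorphisms $a_2,a_3,b_2,b_3$ are injective, and so is the map $(x,x')\mapsto(a_2x+a_3x',b_2x+b_3x')$.
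\item[\rm(II)] If $B_2,B_3\in\mathcal B(Y)$ and $B_2(\tilde a_2u,\tilde b_2v)B_3(\tilde a_3u,\tilde b_3v)=1$ for all $u,v\in Y$, then $B_2=B_3=1$.
\end{enumerate}
If {\rm(I)} holds, the quadruples $f_j=\hat\nu_j/\hat\mu_j$ that occur are exactly the solutions of \eqref{f14} and \eqref{f23} of the form
\begin{equation}\label{form}
f_j(y)=(x_j,y)\,e^{\varphi_j(y,y)}\,\epsilon_j(y).
\end{equation}
Here $x_j\in X$, the map $\varphi_j:Y^2\to\R$ is continuous, symmetric and biadditive, and $\epsilon_j:Y\to\{\pm1\}$ is even, with $\epsilon_j(0)=1$ and $\deg\epsilon_j\le2$. If {\rm(I)} fails, ratios that are not multiplicative polynomials occur.
\end{theorem}

\begin{proof}
The images of $\alpha_1x=(x,0)$ and $\alpha_4x=(0,x)$ in $X^2$ are closed, and \eqref{pair} is equivalent to (I). By Proposition \ref{pairs}, condition (I) means that the system is separated. Theorem \ref{thA} gives the last assertion, and it shows that $\deg f_j\le2$ under (I).

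Let $f$ be admissible, $\deg f\le2$, and $B=\partial f$. Then $B(u,v)=B(-u,-v)=\overline{B(u,v)}$ and $B(y,y)=B(y,-y)^{-1}=|f(y)|^2$. So $B\in\mathcal B(Y)$, and $|f(y)|=e^{\varphi(y,y)}$ with $\varphi=\frac12\ln|B|$. The function $g=f/|f|$ satisfies $\partial g=\operatorname{sign}B$. Hence it is a character on $\overline{2Y}$, and $g(2y)=g(y)^2$. Extend this character of $\overline{2Y}$ to a character $(x,\cdot)$ of $Y$. Then $\epsilon=g/(x,\cdot)$ satisfies $\epsilon^2=1$, which proves \eqref{form}. Conversely, the functions \eqref{form} are admissible by Lemma \ref{poly}.

Every $B\in\mathcal B(Y)$ equals $\partial f$ for an admissible $f$ with $\deg f\le 2$: multiply $B(y,y)^{1/2}$ by the function that Lemma \ref{cocycle} gives for $\operatorname{sign}B$. The criterion now follows from \eqref{f14} and \eqref{f23}.
\end{proof}

\begin{corollary}
In the setting of Theorem \ref{thC}, if $X$ is totally disconnected and has at most one element of order $2$, then {\rm(I)} alone is necessary and sufficient. If the connected component of zero in $X$ has finite dimension $d\ge1$, then no choice of coefficients determines the four distributions up to shift.
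\end{corollary}

\begin{proof}
In the first case all elements of $Y$ are compact, so every $B\in\mathcal B(Y)$ takes the values $\pm1$. It factors through $Y/\overline{2Y}$, which has order at most $2$, and $B(y,y)=1$. Thus $B=1$. In the second case the homomorphisms $Y\to\R$ form a space of dimension $d$. For positive forms $B_2,B_3$, the relation in (II) is a system of $d^2$ homogeneous linear equations in $d(d+1)$ unknowns, so it has a nontrivial solution.
\end{proof}

\section{Identically distributed random variables}

In this section we compare only collections with $\mu_2=\mu_3$ and $\nu_2=\nu_3$, and we assume that $a_j,b_j$ are topological automorphisms of $X$. Put
$$a=a_2^{-1}a_3,\qquad b=b_2^{-1}b_3,\qquad G=\{x\in X:a^kx=b^kx\text{ for all }k\in\Z\}.$$
Then $G$ is the largest closed subgroup such that $aG=G$ and $a=b$ on $G$. A subgroup is called invariant under an automorphism if it is mapped onto itself. A point $x$ is \emph{recurrent} for an automorphism $\gamma$ if $\gamma^{k_i}x\to x$ for some sequence $k_i\to+\infty$.

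Apply $a_2^{-1}$ to $L_1$ and $\xi_1$, and $b_2^{-1}$ to $L_2$ and $\xi_4$. By \eqref{f14}, \eqref{f23} and Proposition \ref{ratio}, the distributions are determined up to shift if and only if every admissible solution $f$ of
\begin{equation}\label{iid}
\partial f(u,v)\,\partial f(\tilde au,\tilde bv)=1,\qquad u,v\in Y,
\end{equation}
is a character.

\begin{theorem}\label{thD}
Let $\xi_1,\dots,\xi_4$ be independent random variables with values in $X$ and nonvanishing characteristic functions, with $\xi_2$ and $\xi_3$ identically distributed. Let $a_j,b_j$ be topological automorphisms of $X$. In this class, $(L_1,L_2)$ determines the distributions up to shift if and only if the following conditions hold.
\begin{enumerate}
\item[\rm(I)] Every $a$-invariant compact subgroup of $G$ has at most two elements.
\item[\rm(II)] For $\gamma=a|_G$ or for $\gamma=a^{-1}|_G$, the family $\{\gamma^k\}_{k\ge0}$ is equicontinuous, and every recurrent point $x$ of $\gamma$ lies in the closure of $\{\gamma x,\gamma^3x,\gamma^5x,\dots\}$.
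\item[\rm(III)] Every Hermitian multiplicative polynomial $f$ of degree at most $3$ with $f(0)=1$ that satisfies \eqref{iid} is a character.
\end{enumerate}
If $G$ has no nonzero $a$-invariant compact subgroup, then {\rm(III)} may be replaced by the condition that $B=1$ is the only $B\in\mathcal B(Y)$ with $B(u,v)B(\tilde au,\tilde bv)=1$ for all $u,v$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the character group of $G$. For $\gamma=a^{\pm1}|_G$ write $\tau=\tilde\gamma$. By duality, $\{\gamma^k\}_{k\ge0}$ is equicontinuous if and only if $\bigcup_{k\ge0}\tau^k\Omega$ is relatively compact for every compact $\Omega\subset\Gamma$. In this case we call $\tau$ \emph{bounded}. Items 1 and 2 are preparatory. Item 3 proves necessity, and items 4--6 prove sufficiency.

1. \emph{Assume {\rm(I)}. If $\tau$ is not bounded, there is a proper subgroup $P\subset\Gamma$ such that each $y\notin P$ has a neighbourhood $U$ for which $\tau^kU$ leaves every compact set as $k\to+\infty$.}

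By (I), invariant open subgroups of $\Gamma$ have index at most $2$. Hence at most one of them is proper. Let $\Gamma_0$ be the connected component of zero and $\Gamma_c$ the subgroup of compact elements. The subgroup $\Gamma_0+\Gamma_c$ is open and invariant and has a torsion-free quotient, so it equals $\Gamma$. Therefore $V=\Gamma/\Gamma_c$ is a vector group, $E=\Gamma/\Gamma_0$ is a union of compact open subgroups, and the map $\Gamma\to V\times E$ is proper. The induced automorphism is unbounded on $V$ or on $E$, and it suffices to find $P$ in that quotient.

On $V$, the Jordan form gives a nonzero complex-valued linear functional $\ell$ with $\ell\tau=\lambda\ell$ and one of two properties. Either $|\lambda|>1$, or $|\lambda|=1$ and $\ell'\tau^k=\lambda^k(\ell'+k\ell)$ for another functional $\ell'$. Take $P=\operatorname{Ker}\ell$.

On $E$, choose a compact open subgroup $N$ contained in no proper invariant open subgroup. Put $N_m=N+\tau^{-1}N+\dots+\tau^{-m}N$ and $P=\bigcup N_m$. If $P=E$, then $\tau N\subset N_m$, and hence $\tau N_m\subset N_m$, for all large $m$. This would make $\tau$ bounded on $E$, so $P\ne E$. The open subgroups $\tau^kP$ increase to $E$. For $y\notin P$ the set $\tau^k(y+P)$ is disjoint from $\tau^kP$, as required.

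2. Suppose that $\{\gamma^k\}_{k\ge0}$ is equicontinuous. Then $G$ has a compatible translation invariant metric in which $\gamma$ does not increase distances. The triangle inequality gives three standard facts. Every limit of a sequence $\gamma^{k_i}x$ with $k_i\to+\infty$ is recurrent. A recurrent point is recurrent for each positive power of $\gamma$. If $x$ is recurrent and $z$ lies in the closure $O(x)$ of its forward orbit, then $x$ lies in the closure of $\{\gamma^kz\}_{k\ge1}$.

For recurrent $x$ the set $O(x)$ is compact. Indeed, let $U$ be a compact neighbourhood of $x$. By compactness there is $M$ such that each point of $O(x)\cap U$ returns to $U$ within $M$ steps. Thus $O(x)\subset\bigcup_{k=0}^M\gamma^kU$. It also follows that $\gamma O(x)=O(x)$.

3. Suppose that the distributions are determined up to shift. If $g$ is admissible on $\Gamma$ and $g\cdot(g\circ\tau)=1$, then its lift to $Y$ solves \eqref{iid}, because $\tilde a$ and $\tilde b$ induce the same automorphism of $\Gamma$. So every such $g$ is a character.

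Let $C\subset G$ be an invariant compact subgroup. As in \cite[Proposition 3.4]{F3}, take $g=1$ on $C^\perp$ and $g=-1$ elsewhere. This is a character only if $|C|\le2$, which proves (I).

Next, there is no nonzero bounded real $\varphi\in\Al(\Gamma)$ with $\varphi\circ\tau=-\varphi$. Otherwise, let $\varphi_+$ and $\varphi_-$ be its even and odd parts, and put $g=\exp\{\varepsilon(\varphi_++i\varphi_-)\}$. For small $\varepsilon>0$ this function is nonconstant and uniformly close to $1$, so it is not a character.

Suppose that neither $\tau$ nor $\tau^{-1}$ is bounded. A group is not the union of two proper subgroups. So by item 1 some $y$ has a relatively compact neighbourhood $U$ such that $\tau^kU$ leaves every compact set as $|k|\to\infty$. Shrink $U$ so that it contains no $\tau^ky$ with $k\ne0$. Take a real $\psi\in A(\Gamma)$ supported in $U$ with $\psi(y)=1$, and put
$$\varphi=\sum_{k\in\Z}(-1)^k\psi\circ\tau^k .$$
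The sum is locally finite. It is bounded, because $U$ meets only finitely many $\tau^kU$. Also $\varphi(y)=1$ and $\varphi\circ\tau=-\varphi$, a contradiction. Hence we may choose $\gamma$ so that $\tau$ is bounded.

Let $x$ be recurrent, and let $O_0$ and $O_1$ be the closures of the sets of its even and odd forward iterates. If $x\notin O_1$, then item 2, applied to $\gamma^2$, shows that $O_0\cap O_1=\emptyset$. Take a $\gamma^2$-invariant probability measure $\sigma$ on the compact set $O_0$. Its image under $\gamma$ is supported in $O_1$. So $\hat\sigma-\hat\sigma\circ\tau$ is nonzero, and it changes sign under $\tau$. Its real or imaginary part gives a contradiction. This proves (II). Condition (III) is necessary by Lemma \ref{poly}.

4. From now on assume (I) and (II). Let $C$ be the largest invariant compact subgroup of $G$; it exists by (I), and $|C|\le2$. \emph{If $z_1,\dots,z_r$ are recurrent, there are odd positive integers $k_m$ such that $\gamma^{k_m}z_i\to z_i$ for all $i$. A recurrent compact element lies in $C$.}

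The closed subgroup $J$ generated by the compact sets $O(z_i)$ is invariant and compactly generated. Hence $J\cong\R^s\times\Z^t\times C'$, where $C'$ is the compact group of all compact elements of $J$. It is invariant, so $C'\subset C$. This proves the second assertion. It also shows that the connected component $J_0\cong\R^s$ is open in $J$.

By (II) there is an odd $N$ such that $\gamma^N$ preserves every coset $z_i+J_0$. On this coset it is an affine map with a bounded orbit, so it has a fixed point $z_i'$. The powers of the linear map $\gamma|_{J_0}$ are bounded. Its recurrent points form the real spectral subspace $V'$ of the eigenvalues of modulus $1$, on which $\gamma$ is diagonalizable over $\mathbb{C}$. The points $z_i-z_i'$ are recurrent for $\gamma^N$, so they lie in $V'$. Take $v\in V'$ with a nonzero component in each eigenspace of $\gamma|_{V'}$. By (II), $\gamma^{l_m}v\to v$ for some odd positive $l_m$. Then $\gamma^{l_m}$ tends to the identity on $V'$, and we may take $k_m=Nl_m$.

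5. Let $\tau$ act diagonally on $\Gamma^3$, and let $F:\Gamma^3\to\R$ be continuous. \emph{If $F\circ\tau=-F$, then $F=0$. If $F\circ\tau=F$ and $F$ is locally constant, then $F$ factors through $(\Gamma/C^\perp)^3$.}

Every compact set lies in the interior of a compact $\Omega\subset\Gamma^3$ with $\tau\Omega\subset\Omega$. Choose a trigonometric polynomial $Q=\sum t_s(x_s,\cdot)$, $x_s\in G^3$, with $|F-Q|\le\varepsilon$ on $\Omega$. In both cases $F\circ\tau^2=F$, so $|F-Q\circ\tau^{2k}|\le\varepsilon$ on $\Omega$ for $k\ge0$. Along a subsequence, each $\gamma^{2k}x_s$ either converges or tends to infinity. By the Riemann--Lebesgue lemma, the terms of the second kind tend to zero in the weak$^*$ topology of $L^\infty(\Gamma^3)$. We obtain a trigonometric polynomial $Q'$ whose frequencies have recurrent coordinates and which satisfies
$$|F-Q'|\le\varepsilon\quad\text{on }\operatorname{int}\Omega.$$

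Let $F\circ\tau=-F$. By item 4, $Q'\circ\tau^{k_m}\to Q'$ pointwise for some odd $k_m$. Since $\tau$ maps $\operatorname{int}\Omega$ into itself, we also have $|F+Q'|\le\varepsilon$ there. Hence $|F|\le\varepsilon$ on $\operatorname{int}\Omega$, and so $F=0$.

If $F$ is locally constant, it factors through $(\Gamma/\Gamma_0)^3$. The $x_s$ can then be chosen to be compact elements. The frequencies of $Q'$ are compact elements too, and by item 4 they lie in $C^3$. Letting $\varepsilon\to0$ and enlarging $\Omega$ gives the second assertion.

6. Let $f$ be an admissible solution of \eqref{iid}. Consider the symmetric function
$$\Theta(u,t,v)=D_uD_tD_vf(0)=\frac{\partial f(u+t,v)}{\partial f(u,v)\,\partial f(t,v)}.$$
Taking differences in \eqref{iid} with respect to each of its variables, we get
\begin{equation}\label{Theta}
\Theta(u,t,v)\,\Theta(\tilde au,\tilde at,\tilde bv)=1,\qquad
\Theta(u,t,v)\,\Theta(\tilde au,\tilde bt,\tilde bv)=1.
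\end{equation}
Let $H=\{h\in Y:\deg D_hf\le1\}$. This is a closed subgroup, and $\Theta(h,\cdot,\cdot)=\Theta(h',\cdot,\cdot)$ if and only if $h-h'\in H$. By \eqref{Theta}, $\tilde aH=H$ and $(\tilde a-\tilde b)Y\subset H$. Thus $H^\perp$ is $a$-invariant and $a=b$ on it, so $H^\perp\subset G$. Consequently $\Theta$ factors through $\Gamma^3$, where it satisfies $\Theta\cdot(\Theta\circ\tau)=1$.

Apply item 5 first to $\ln|\Theta|$ and then to $\operatorname{Im}\Theta$. We find that $\Theta$ takes the values $\pm1$. It is therefore locally constant and invariant, and so it factors through $(\Gamma/C^\perp)^3$. The group $\Gamma/C^\perp$ has order at most $2$, and $\Theta=1$ when one of its arguments is zero. Hence either $\Theta=1$, or $\Theta(u,t,v)=(-1)^{utv}$ on $\Z(2)^3$. In both cases $\Theta$ is a $3$-form, so $\deg f\le3$, and $f$ is a character by (III).

If $C=\{0\}$, then $\Theta=1$ and $\deg f\le2$. The last assertion of the theorem follows from the correspondence $f\mapsto\partial f\in\mathcal B(Y)$ in the proof of Theorem \ref{thC}.
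\end{proof}

\begin{remark}
For $X=\R^d$, Theorem \ref{thD} and Kronecker's approximation theorem give the following criterion. The positive powers of $a|_G$ or of $a^{-1}|_G$ are bounded; the multiplicative group generated by the eigenvalues of $a|_G$ of modulus $1$ does not contain $-1$; and the equation $M+aMb^{\mathsf T}=0$ has no nonzero real symmetric solution $M$. For $d=1$ this says that $(a,b)\ne(-1,-1)$ and $ab\ne-1$, which are the conditions of Li and Zheng.

For $X=\Q_p^d$ the criterion is that the eigenvalues of $a|_G$ either all have $p$-adic absolute value less than $1$ or all have absolute value greater than $1$. For $d=1$ this agrees with \cite[Theorem 3.2 and Proposition 3.4]{F3}.
\end{remark}

The proof of Theorem \ref{thD} uses the invertibility of the coefficients. When $\xi_2$ and $\xi_3$ are identically distributed and the coefficients are arbitrary endomorphisms, Theorem \ref{thC} gives only a sufficient condition. We leave the following question open.

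\textit{What replaces conditions {\rm(I)} and {\rm(II)} of Theorem \ref{thD} when the coefficients are not invertible?}

\end{document}
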